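# Self-Normalized Spline Bands for Functional Data: A Sharp Phase Transition Inside the Semi-Dense Regime

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many knots the simultaneous confidence band of Cai and Hu (2024) tolerates when its standard error and its critical value are both estimated. Consider $n$ curves with $N$ random observation points each and $r>2$ finite moments. Use $J=n^{a+o(1)}$ equally spaced knots, with negligible bias and $J\le n^{1-\varepsilon}N$, and let $N/J\to t\in[0,\infty]$. Under standard conditions on the design and covariance, the band is asymptotically exact if

$$\frac{t}{t+\gamma_p}<\operatorname{median}\left\{\frac{r-2}{2a},\ \frac{r-2}{r},\ \frac{r-1}{a}\right\},$$

where $\gamma_p$ depends only on the spline order. If the inequality is strictly reversed, we construct a model whose coverage tends to one at every nominal level. For finite $t$, a random intercept with Student errors is such a model. We also prove that the band never undercovers asymptotically when $N=O(J)$.

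## 1 Introduction

The accuracy of a functional mean estimator depends on how often each curve is observed. Cai and Yuan (2011), Zhang and Wang (2016) and Berger, Hermann and Holzmann (2023) describe how its rate changes between sparse and dense sampling. Simultaneous confidence bands (SCBs) were developed for dense data by Cao, Yang and Todem (2012) and for sparse data by Zheng, Yang and Härdle (2014).

Cai and Hu (2024) proposed one B-spline SCB for all sampling schemes. Its covariance matrix has a part $\mathbf\Sigma_1$ from pairs of observations on one curve and a part $\mathbf\Sigma_2$ from single observations. The data are sparse, semi-dense or dense according to whether $\mathbf\Sigma_2$ dominates, neither does, or $\mathbf\Sigma_1$ dominates. With $N$ points per curve, their Gaussian approximation requires, apart from logarithms,

$$J\ll (nN)^{(r-2)/(3r-4)}\ \text{ if }N\lesssim J,\qquad J\ll n^{(r-2)/(2r-2)}\ \text{ if }N\gg J .$$

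Their result on covariance estimation also needs $r\ge4$ and $J^4\ll nN$. Later work treats spatial data (Dette and Hu, 2026), covariance functions (Cai, Li and Hu, 2026) and quadratic tests (Mostafaiy and Dawood, 2026).

For ordinary spline regression, the widest range we know is $J\ll n^{1-2/r}$ up to logarithms; see Chernozhukov, Chetverikov and Kato (2014) and Cattaneo, Farrell and Feng (2020). For unstudentized means in high dimensions, the critical dimension is $n^{r/2-1}$; see Zhang and Wu (2017) and Kock and Preinerstorfer (2024).

These limits come from normalizing by the true standard deviation. The band used in practice divides by an estimate, which grows whenever an outlier moves the fit. Such self-normalization is known to protect individual $t$-statistics (Jing, Shao and Wang, 2003; Fan, Hall and Yao, 2007). But the same outliers also enter the simulated critical value.

This paper settles the balance between these two effects, apart from the boundary case. For sparse data, any $r>2$ allows $J$ up to $n^{1-\varepsilon}N$. For dense data, the sharp exponent of $J$ is $r/2-1$. Above that exponent, exactness is lost when the share of $\mathbf\Sigma_1$ in the variance crosses an explicit constant, and coverage can then tend to one. To our knowledge, both the sparse range and this transition are new.

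Section 2 states the results and the examples, and Section 3 concludes. All proofs are in the Supplementary Material.

## 2 Main results

### 2.1 Notations

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_\infty$ for the sup-norm and $e_i$ for the $i$-th unit vector of $\mathbb R^n$. Positive constants $c,C$ do not depend on $n$ and may change between lines. An event holds w.h.p. if its probability tends to one.

### 2.2 B-spline estimator and the band

We observe

$$Y_{ij}=m(X_{ij})+U_{ij},\qquad U_{ij}=\chi_i(X_{ij})+\sigma(X_{ij})\epsilon_{ij},\qquad 1\le i\le n,\quad 1\le j\le N_i .$$

The $\chi_i$ are i.i.d. centered continuous processes on $[0,1]$ with covariance $G$. The $X_{ij}$ are i.i.d. with density $f$. The $\epsilon_{ij}$ are independent with mean zero and variance one. The three families are independent, and the model does not change with $n$. The counts $N_i\ge1$ are deterministic, and $N=n^{-1}\sum_iN_i$.

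Divide $[0,1]$ into $J$ cells $\mathcal C_\ell=[(\ell-1)/J,\ell/J]$. Let $\mathbf B=(B_1,\dots,B_{J+p-1})^\top$ be the B-splines of order $p\ge2$ on these cells, and let $\hat m$ be the pooled least squares spline fit. With $\hat U_{ij}=Y_{ij}-\hat m(X_{ij})$, put

$$\hat{\mathbf V}=\frac1{nN}\sum_{i,j}\mathbf B(X_{ij})\mathbf B^\top(X_{ij}),\qquad 
\hat{\mathbf\Sigma}=\hat{\mathbf V}^{-1}\Big\{\frac1{nN^2}\sum_{i,j,j'}\mathbf B(X_{ij})\mathbf B^\top(X_{ij'})\hat U_{ij}\hat U_{ij'}\Big\}\hat{\mathbf V}^{-1}.$$

The population versions are $\mathbf V=\mathbb E\hat{\mathbf V}$ and $\mathbf\Sigma=\mathbf\Sigma_1+\mathbf\Sigma_2$. With $\rho_n=\sum_iN_i(N_i-1)/(nN^2)$ and independent $X,X'\sim f$,

$$\mathbf\Sigma_1=\rho_n\mathbf V^{-1}\mathbb E\{\mathbf B(X)\mathbf B^\top(X')G(X,X')\}\mathbf V^{-1},$$

$$\mathbf\Sigma_2=N^{-1}\mathbf V^{-1}\mathbb E[\mathbf B(X)\mathbf B^\top(X)\{G(X,X)+\sigma^2(X)\}]\mathbf V^{-1}.$$

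Let $\mathcal G_n$ be the centered Gaussian process with covariance $\mathbf B^\top(x)\mathbf\Sigma\mathbf B(x')$, rescaled to unit variance. Given the data, define $\zeta_n$ in the same way from $\hat{\mathbf\Sigma}$. Let $Q_{1-\alpha}$ be the $(1-\alpha)$-quantile of $\|\mathcal G_n\|_\infty$, and $\hat Q_{1-\alpha}$ the conditional $(1-\alpha)$-quantile of $\|\zeta_n\|_\infty$. The SCB of Cai and Hu (2024, Section 4) is

$$\hat m(x)\pm n^{-1/2}\hat Q_{1-\alpha}\|\hat{\mathbf\Sigma}^{1/2}\mathbf B(x)\|,\qquad x\in[0,1].$$

Its coverage probability is

$$\mathrm{CP}_n=\mathbb P(\|T_n\|_\infty\le\hat Q_{1-\alpha}),\qquad T_n(x)=\frac{\sqrt n\{\hat m(x)-m(x)\}}{\|\hat{\mathbf\Sigma}^{1/2}\mathbf B(x)\|}.$$

We call the band *exact* if $\mathrm{CP}_n\to1-\alpha$ for every $\alpha\in(0,1)$.

### 2.3 Approximation by Gaussian processes

We use the following assumptions.

- **(A1)** The mean $m$ is Hölder smooth of order $q^*\in(0,p]$.
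- **(A2)** The density $f$ is bounded above and away from zero.
- **(A3)** The function $\sigma$ is bounded, and $\sup_{i,j}\mathbb E|\epsilon_{ij}|^r<\infty$ for a real number $r>2$.
- **(A4)** The covariance $G$ is continuous, $\inf_xG(x,x)>0$, and $\sup_x\mathbb E|\chi_1(x)|^r<\infty$.
- **(A5)** We have $\max_iN_i=O(N)$ and $\log J/\log n\to a\in(0,\infty)$. The number $k=n\min(1,N/J)$ satisfies $k\ge n^\varepsilon$ for some $\varepsilon\in(0,1)$, and $J^{-q^*}\sqrt{k\log n}\to0$.

Assumptions (A1)–(A4) relax those of Cai and Hu, who take an integer $r\ge3$ and a Hölder continuous $G$. The last condition in (A5) is their undersmoothing condition. The number $k$ is the order of the number of subjects observed in one cell, and $k\ge n^\varepsilon$ means $J\le n^{1-\varepsilon}N$. Little room remains here, since $\hat{\mathbf V}$ is singular when $J>nN$.

**Theorem 1.** *Assume (A1)–(A5) and $N=O(J)$. Then*

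$$\sup_z\big|\mathbb P(\|T_n\|_\infty\le z)-\mathbb P(\|\mathcal G_n\|_\infty\le z)\big|\to0,\qquad \liminf_{n}\mathrm{CP}_n\ge1-\alpha .$$

Exactness depends on the variance decomposition. Define

$$\pi_n(x)=\frac{\mathbf B^\top(x)\mathbf\Sigma_1\mathbf B(x)}{\mathbf B^\top(x)\mathbf\Sigma\mathbf B(x)},\qquad 
\underline\pi=\inf\Big\{z:\ \liminf_n\operatorname{Leb}\{x:\pi_n(x)\le z\}>0\Big\}.$$

Thus $\underline\pi$ is the smallest share of $\mathbf\Sigma_1$ that occurs on a non-negligible set. It is $0$ if $N/J\to0$ and $1$ if $N/J\to\infty$. The critical share is

$$\pi^*(a,r)=\operatorname{median}\left\{\frac{r-2}{2a},\frac{r-2}r,\frac{r-1}a\right\}=\min\left[\max\left\{\frac{r-2}{2a},\frac{r-2}r\right\},\ \frac{r-1}a\right].$$

**Theorem 2.** *Under (A1)–(A5), the band is exact if $\underline\pi<\pi^*(a,r)$.*

We have $\pi^*>1$ precisely when $a<r/2-1$. In particular, if $r\ge3$ and $q^*>1$, every choice $J\le n^{1/(2q^*)+o(1)}$ satisfying (A5) gives an exact band in all three regimes.

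### 2.4 Examples and the phase transition

Let

$$\gamma_p=\sup_\phi\ \|\phi\|_\infty^2\Big/\int_{\mathbb R}\phi^2,$$

where $\phi$ runs over nonzero compactly supported splines of order $p$ with simple integer knots. For linear splines, $\gamma_2=\sqrt3$.

**Example 1.** Let $f\equiv1$, let $\chi_i(x)\equiv\xi_i\sim N(0,1)$, and let $\sigma>0$ be constant. Let the $\epsilon_{ij}$ be Student variables with $\nu>2$ degrees of freedom, scaled to unit variance.

**Theorem 3.** *In Example 1, assume (A1), (A5) and $N_i\equiv N$.*

1. *If $N/J\to t\in[0,\infty)$, then $\underline\pi=t/\{t+(1+\sigma^2)\gamma_p\}$, and the band is exact when $\underline\pi<\pi^*(a,\nu)$.*
2. *If $N/J\to t<\infty$ and $\underline\pi>\pi^*(a,\nu)$, then $\mathrm{CP}_n\to1$ for every $\alpha\in(0,1)$. Moreover, $\hat Q_{1-\alpha}\ge(1+c)Q_{1-\alpha}$ w.h.p.*
3. *If $N\ge J^2$, the band is exact.*

For instance, take $\nu=3$, $p=2$ and $J=n$. The band is exact for $t<\sqrt3(1+\sigma^2)$, its coverage tends to one for larger finite $t$, and it is exact again for $N\ge n^2$. Exactness at the sparse and dense ends therefore does not imply exactness between them.

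Heavy tails in the trajectories cause a failure that no sampling frequency removes.

**Theorem 4.** *Let $r>2$. Assume (A1), (A5), $N_i\equiv N$, $N/J\to\infty$ and $a>r/2-1$. There is a model satisfying (A2)–(A4), with Hölder continuous $G$, such that $\|T_n\|_\infty=o_p(\sqrt{\log n})$ and $\hat Q_{1-\alpha}\ge c\sqrt{\log n}$ w.h.p. Hence $\mathrm{CP}_n\to1$ for every $\alpha\in(0,1)$.*

**Corollary 1.** *Fix $r>2$. Assume (A1), (A5), $N_i\equiv N$ and $N/J\to t$. The band is exact for every model satisfying (A2)–(A4) in each of these cases:*

1. *"sparse": $t=0$;*
2. *"semi-dense": $0<t<\infty$ and $t/(t+\gamma_p)<\pi^*(a,r)$;*
3. *"dense": $t=\infty$ and $a<r/2-1$.*

*If the last inequality in case 2 or 3 is strictly reversed, some such model with Hölder continuous $G$ has $\mathrm{CP}_n\to1$ for every $\alpha\in(0,1)$.*

The three numbers in $\pi^*$ have the following interpretation. In Example 1, $Q_{1-\alpha}^2/(2\log n)$ is about $a(1-\underline\pi)$, because only $\mathbf\Sigma_2$ decorrelates across cells. Outliers create three competing values for $\hat Q_{1-\alpha}^2/(2\log n)$.

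- An error much larger than $\sqrt n$ makes $\zeta_n$ depend locally on one subject. This gives $a+1-\nu/2$.
- When $a>\nu/2$, each subject has many errors of order $\sqrt n$. Maximizing over subjects and then over their outliers gives $1+(1-\underline\pi)(a-\nu/2)$. This two-level maximum resembles the generalized random energy model of Derrida (1985).
- An error much larger than $n$ distorts the residuals of the other subjects nearby. This gives $a+1-\nu$.

Theorem 1 cannot be obtained from an approximation with the true standard deviation. In Example 1, suppose $N=O(J)$ and $J\ge(nN)^{1-2/\nu+c}$. Reversing the sign of the largest error preserves the law of the data. It moves $\sqrt n(\hat m-m)/\|\mathbf\Sigma^{1/2}\mathbf B\|$ at that design point by order $(nN)^{1/\nu}\{J/(nN)\}^{1/2}$. The supremum of that process therefore exceeds a power of $n$ with probability at least $1/2-o(1)$.

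## 3 Concluding remark

The relative size of $\mathbf\Sigma_1$ and $\mathbf\Sigma_2$ determines how many moments the band needs, and the threshold lies at a finite value of $N/J$. The examples lie outside the knot range assumed by Cai and Hu (2024), so they mark how far that range can be enlarged. The failures we prove are failures of exactness through excess width. We have not treated equality at the threshold, the range $k=n^{o(1)}$, or strongly unbalanced $N_i$.

## Supplementary Material

### S.1 Preliminaries

We use Bernstein's and Rosenthal's inequalities and the following standard facts.

**(F1) Splines** (de Boor, 2001). The $B_l$ are nonnegative, sum to one and are $CJ$-Lipschitz. Only $B_\ell,\dots,B_{\ell+p-1}$ are nonzero on $\mathcal C_\ell$, and their coefficients in a spline $\phi$ are bounded by $C\sup_{\mathcal C_\ell}|\phi|$. The eigenvalues of $J\mathbf V$ lie in $[c,C]$. Some spline $m^*$ has $\|m-m^*\|_\infty\le CJ^{-q^*}$. A symmetric matrix with fixed bandwidth and eigenvalues in $[c,C]$ has inverse entries bounded by $Ce^{-c|l-l'|}$ (Demko, Moss and Smith, 1984).

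**(F2) Maxima of sums.** Take $n$ independent centered vectors of dimension at most $n^C$, with coordinates bounded by $n^{-c}$. Suppose each coordinate of their sum has variance in $[c,C]$, and let $\mathcal Z$ be centered Gaussian with the covariance of the sum. Then:

- The Kolmogorov distance between the sup-norms of the sum and of $\mathcal Z$ tends to zero.
- Changing the covariance entries of $\mathcal Z$ by $O(n^{-c})$ changes the law of $\|\mathcal Z\|_\infty$ by $o(1)$ in that distance.
- Any interval of length $z$ contains $\|\mathcal Z\|_\infty$ with probability at most $Cz\sqrt{\log n}$.

See Chernozhukov, Chetverikov and Kato (2017, Proposition 2.1 and Lemma A.1; 2015, Theorem 2).

**(F3) Gaussian lower bound.** Suppose $M\to\infty$ centered jointly Gaussian variables have bounded variances, and all pairwise differences have variance at least $2\omega\ge c$. Their maximum is then at least $\{1-o_p(1)\}\sqrt{2\omega\log M}$. This is the Sudakov–Fernique inequality combined with Gaussian concentration.

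Put $\mu=N/J$, $\kappa(x)=(J\mathbf V)^{-1}\mathbf B(x)$ and $K(x,z)=J\kappa^\top(x)\mathbf B(z)$. Define $\hat\kappa$ and $\hat K$ likewise from $\hat{\mathbf V}$. The kernel $K$ reproduces splines in $L^2(f)$. By (F1),

$$|\kappa_l(x)|\le Ce^{-c|l-Jx|},\qquad \int K(x,z)f(z)dz=1,\qquad \int K^2(x,z)f(z)dz=K(x,x)\asymp J.\tag{S.1}$$

Let $\Gamma_j(x,x')=(k/n)\mathbf B^\top(x)\mathbf\Sigma_j\mathbf B(x')$, $\Gamma=\Gamma_1+\Gamma_2$ and $s^2(x)=\Gamma(x,x)$. By (S.1) and the continuity of $G$, uniformly in $x,x'$,

$$\begin{aligned}\Gamma_1(x,x')&=\frac kn\rho_n\{G(x,x')+o(1)\},\\ \Gamma_2(x,x')&=\frac k{nN}\int K(x,z)K(x',z)\{G(z,z)+\sigma^2(z)\}f(z)dz .\end{aligned}\tag{S.2}$$

Thus $|\Gamma_2(x,x')|\le Ce^{-cJ|x-x'|}$. Since $1-1/N\le\rho_n\le C$, we also get

$$s(x)\asymp1,\qquad 1-\pi_n(x)\asymp\min(1,1/\mu),\qquad \pi_n(x)\le C\mu .$$

Keeping only the $\Gamma_2$ part of an increment gives

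$$\mathbb E\{\mathcal G_n(x)-\mathcal G_n(x')\}^2\ge2-\pi_n(x)-\pi_n(x')-o(1)\quad\text{if }J|x-x'|\ge\log n.\tag{S.3}$$

### S.2 Separating the outliers

Define

$$Z_{il}=\frac{\sqrt k}{n\mu}\sum_jB_l(X_{ij})U_{ij},\qquad w_i(x)=\sum_l\hat\kappa_l(x)Z_{il},\qquad D=\sqrt k(\hat m-m).$$

For a function $\phi$, let $\mathcal R_x[\phi]\in\mathbb R^n$ have entries $(nN)^{-1}\sum_j\hat K(x,X_{ij})\phi(X_{ij})$. Put $\hat w(x)=w(x)-\mathcal R_x[D]$. Then $\langle\hat w(x),\hat w(x')\rangle=(k/n)\mathbf B^\top(x)\hat{\mathbf\Sigma}\mathbf B(x')$. With $g\sim N(0,\mathbf I_n)$ independent of the data, we may therefore write

$$T_n(x)=\frac{D(x)}{\|\hat w(x)\|},\qquad \zeta_n(x)=\frac{\langle g,\hat w(x)\rangle}{\|\hat w(x)\|}.$$

Probabilities refer jointly to the data and $g$ unless we condition. On a cell, $\hat w(x)$ stays in a subspace of dimension at most $p$. A chi-square tail bound gives, for bounded $z$,

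$$\mathbb P\Big(\sup_{\mathcal C_\ell}\zeta_n^2>2z\log n\ \Big|\ \text{data}\Big)\le n^{-z+o(1)}.\tag{S.4}$$

Let $M_{il}$ count the design points of subject $i$ in the support of $B_l$. It is binomial, and $\mathbb EM_{il}^b\le C_b(\mu+\mu^b)$ for $b\ge1$. Minkowski's inequality, applied conditionally on the design, gives

$$\sum_i\mathbb E|Z_{il}|^b\le Ck^{1-b/2},\qquad 2\le b\le r .$$

Let $\tau=n^{-\delta}$ and $v=k^{1-r/2}\tau^{-r}$. The constant $\delta\in(0,\varepsilon/4)$ is small enough that $v\le\tau$, and may be decreased later. Split $Z_{il}=Z'_{il}+Z''_{il}$ with $Z'_{il}=Z_{il}1\{|Z_{il}|\le\tau\}$. Then

$$\sum_i\big\{\mathbb P(Z''_{il}\ne0)+\mathbb E|Z''_{il}|+\mathbb E(Z''_{il})^2\big\}\le Cv.\tag{S.5}$$

Let $R=\lceil C_1\log n\rceil$ with $C_1$ large, and set

$$I_\ell=\{i:\ |Z_{il}|>\tau\text{ for some }|l-\ell|\le3R\}.$$

Call $\mathcal C_\ell$ *clean* if $I_\ell$ is empty and *dirty* otherwise. Call it *extreme* if $|Z_{il}|>\tau\sqrt k$ for some $i$ and some $|l-\ell|\le3R$. Since subjects are independent,

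$$\sum_i\mathbb P(i\in I_\ell)\le CRv,\qquad \mathbb P(|I_\ell|\ge j)\le(CRv)^j,\qquad \mathbb P(\mathcal C_\ell\text{ extreme})\le CRk^{1-r}\tau^{-r}.\tag{S.6}$$

For a function $h$, let $H[h]\in\mathbb R^n$ have entries $k^{-1/2}\sum_jh(X_{ij})$. Then

$$\mathbb E\langle H[h],H[h']\rangle=\frac{nN}k\int hh'f+\frac{nN^2\rho_n}k\int hf\int h'f.\tag{S.7}$$

Let $\{h_b\}$ be a basis of the piecewise polynomials of degree at most $2p-2$. Choose it orthonormal in $L^2(Jf)$, with each element supported on one cell. By (A2), $\|h_b\|_\infty\le C$.

**Lemma 1.** *For some constant $j_0$, the following hold w.h.p., simultaneously for all indices.*

1. *The entries of $J\hat{\mathbf V}-J\mathbf V$ are at most $\tau$ in absolute value. Also $M_{il}\le C(\mu+\log n)$ and $\sum_iM_{il}\le Cn\mu$.*
2. *$\sum_{i,l}|Z_{il}|\le n^{a+2}$, $|\sum_iZ'_{il}|\le C\sqrt{\log n}$ and $|I_\ell|\le j_0$.*
3. *$\sum_iZ'_{il}Z'_{il'}$ and its expectation are within $C\tau^{1/2}$ of $\sum_i\mathbb EZ_{il}Z_{il'}$.*
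4. *If $\mu=O(1)$, then $\langle H[h_b],H[h_{b'}]\rangle$ is within $\tau^{1/2}$ of its expectation, and $|\sum_iH_i[h_b]Z'_{il}|\le C\tau^{1/2}$.*

*Proof.* There are polynomially many indices. Part 1 follows from Bernstein's inequality and $n\mu\ge n^\varepsilon$. The claims in part 2 follow in turn from Markov's inequality, Bernstein's inequality with (S.5), and (S.6).

For parts 3 and 4, let $\xi_i$ be any of the products being summed. When $\mu=O(1)$, we have $\sum_i\mathbb E|H_i[h_b]|^j\le C_jk^{1-j/2}$ for $j\ge2$. Hence in all cases $\sum_i\mathbb E|\xi_i|^j\le C_j\tau^j$ for every $j\ge2$. By Rosenthal's inequality, $\sum_i\xi_i$ deviates from its mean by more than $\tau^{1/2}$ with probability $O(\tau^{j/2})$. Take $j$ large. By (S.5) and Cauchy–Schwarz, truncation changes the means by $O(\sqrt v)$. Finally, $\mathbb EH_i[h_b]Z_{il}=0$. ∎

We work on this event from now on. There, $\hat\kappa$ has the decay in (S.1), and $\sum_l|\hat\kappa_l-\kappa_l|\le C\tau$. Also $\|D\|_\infty\le Cn^{a+2}$. For $C_1$ large, terms with $|l-Jx|>R$ therefore contribute $O(n^{-2})$ to $D(x)$, $w(x)$ and $\mathcal R_x[D]$.

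For $x\in\mathcal C_\ell$, define

$$u_i(x)=\sum_l\kappa_l(x)Z'_{il},\qquad y_i(x)=1\{i\in I_\ell\}\sum_l\hat\kappa_l(x)Z''_{il},$$

$$F(x)=\frac{\sum_iu_i(x)}{s(x)},\qquad F^*(x)=\frac{\langle g,u(x)\rangle}{s(x)} .$$

We have $|u_i|\le C\tau$, $\|F\|_\infty\le C\sqrt{\log n}$, and

$$\langle u(x),u(x')\rangle=\Gamma(x,x')+O(\tau^{1/2}).\tag{S.8}$$

The same formula holds for the expectation of the left side.

**Lemma 2.** *The following hold w.h.p., uniformly over the cells concerned.*

1. *On clean cells, $T_n=F+o(\log^{-1/2}n)$.*
2. *On cells that are not extreme, $\|\hat w-u-y\|\le\tau^{1/3}$ and*
$$\zeta_n=\frac{sF^*+\langle g,y\rangle}{(s^2+\|y\|^2)^{1/2}}+o_p(\log^{-1/2}n).$$
3. *On cells that are not extreme, $|T_n|\le|F|+C$. If $\mu=O(1)$, this holds on all cells.*

*Proof.* By Lemma 1, $(nN)^{-1}\sum_{i,j}|\hat K(x,X_{ij})|\le C$. The fit reproduces $m^*$, so its bias is $O(J^{-q^*})$. By (A5),

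$$D=sF+\sum_iy_i+o(\log^{-1/2}n),\qquad \|w-u-y\|\le C\tau.\tag{S.9}$$

The vector $y$ has at most $j_0$ nonzero entries, so $|\langle u,y\rangle|\le C\tau\|y\|$. Hence

$$\|u+y\|=\{1+O(\tau^{1/2})\}(s^2+\|y\|^2)^{1/2}.$$

Lemma 1(1) gives $(n\mu)^{-2}\sum_iM_{il}^2\le C\log n/k$. Consequently

$$\|\mathcal R_x[\phi]\|\le C\sqrt{\frac{\log n}k}\sum_le^{-c|l-Jx|}\sup_{\operatorname{supp}B_l}|\phi|.\tag{S.10}$$

Suppose $\mathcal C_\ell$ is not extreme. Within $R+p+1$ cells of it, $|D|\le C(\sqrt{\log n}+\tau\sqrt k)$. Then (S.9) and (S.10) give $\|\hat w-u-y\|\le\tau^{1/3}$, and

$$\|\hat w\|=\{1+O(\tau^{1/3})\}(s^2+\|y\|^2)^{1/2}.\tag{S.11}$$

On clean cells $y=0$, which proves part 1.

On each cell, $\hat w-u-y$ stays in a subspace of dimension at most $p$. Its inner product with $g$ is therefore $O_p(\tau^{1/3}\sqrt{\log n})$ uniformly. Also $\|\zeta_n\|_\infty=O_p(\sqrt{\log n})$ by (S.4). This proves part 2.

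Since $|\sum_iy_i|\le\sqrt{j_0}\|y\|$, part 3 follows from (S.9) and the lower bound in (S.11). It remains to prove that lower bound on extreme cells when $\mu=O(1)$.

Let $\mathbf H$ have as columns the $O(R)$ vectors $H[h_b]$ for which $h_b$ is supported within $3R$ cells of $\mathcal C_\ell$. Let $\mathbf P$ be the orthogonal projection onto their span. By (S.7) and Lemma 1(4), the eigenvalues of $\mathbf H^\top\mathbf H$ are at least $1/2$. The entries of $\mathbf H$ are $O(k^{-1/2}\log n)$. Hence

$$\|\mathbf Pu\|\le C\|\mathbf H^\top u\|\le C\sqrt{R\tau},\qquad \|\mathbf Py\|\le C\|\mathbf H^\top y\|\le\tau\|y\| .$$

The function $D$ is a spline up to $O(1)$, and $\hat K(x,\cdot)$ times a spline is piecewise polynomial of degree at most $2p-2$. By (S.10), $\mathcal R_x[D]$ is thus within $\tau$ of the range of $\mathbf P$. Therefore

$$\|\hat w\|\ge\|(\mathbf I-\mathbf P)\hat w\|\ge\|u+y\|-\|\mathbf Pu\|-\|\mathbf Py\|-C\tau,$$

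which is the required bound. ∎

### S.3 Proofs of Theorems 1 and 2

Let $\Psi_n$ be the distribution function of $\|\mathcal G_n\|_\infty$, which is continuous.

**Lemma 3.** *The distribution function of $\|F\|_\infty$ is $\Psi_n+o(1)$ uniformly. The conditional distribution function of $\|F^*\|_\infty$ given the data is $\Psi_n+o_p(1)$ uniformly. Both statements survive adding $o_p(\log^{-1/2}n)$ to these variables.*

*Proof.* Each of $F$, $F^*$ and $\mathcal G_n$ has the form $\kappa^\top(x)\mathbf z/s(x)$ with $\|\mathbf z\|_\infty=O_p(\sqrt{\log n})$. Their Lipschitz constants are thus $O_p(J\sqrt{\log n})$. Restrict them to a grid of mesh $1/(nJ)$. The mean of $F$ is $O(v)$ by (S.5), and (S.8) controls the covariances. Now apply (F2). For the last statement, Markov's inequality turns joint probability bounds into conditional ones. ∎

It follows that the band is exact whenever

$$\|T_n\|_\infty=\|F\|_\infty+o_p(\log^{-1/2}n),\qquad \|\zeta_n\|_\infty=\|F^*\|_\infty+o_p(\log^{-1/2}n).\tag{S.12}$$

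Indeed, $\hat Q_{1-\alpha}$ then lies w.h.p. between $Q_{1-\alpha-\eta}$ and $Q_{1-\alpha+\eta}$ for each small $\eta>0$. If the second relation holds only with "$\ge$", we still get $\liminf\mathrm{CP}_n\ge1-\alpha$. By Lemma 2, (S.12) holds if all cells are clean w.h.p.

To treat dirty cells, we first remove the slowly varying part of $u$. Divide $[0,1]$ into $\lceil\log\log n\rceil$ equal blocks. Let $\bar u(x)$ be the average of $u$ over the block containing $x$, and put $u^\circ=u-\bar u$. By (S.2) and (S.8), both $\|u^\circ(x)\|^2$ and its expectation equal $s^2(x)\{1-\pi_n(x)\}+o(1)$. By Chebyshev's inequality, $\sum_i\bar u_i$ and $\langle g,\bar u\rangle$ are $o_p(\sqrt{\log n})$ uniformly.

Place $\lceil\log n\rceil$ equally spaced points in $\mathcal C_\ell$. Let $L_\ell$ and $L^*_\ell$ be the maxima of $|\sum_iu_i^\circ|/s$ and $|\langle g,u^\circ\rangle|/s$ over these points. The Lipschitz bound gives, uniformly in $\ell$,

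$$\sup_{\mathcal C_\ell}|F|\le L_\ell+o_p(\sqrt{\log n}),\qquad \sup_{\mathcal C_\ell}|F^*|\le L^*_\ell+o_p(\sqrt{\log n}).\tag{S.13}$$

If $\omega\ge\max\{c,\sup_{\mathcal C_\ell}(1-\pi_n)\}$ and $z$ is bounded, Bernstein's inequality gives

$$\mathbb P(L_\ell^2>2z\log n)\le n^{-z/\omega+o(1)}.\tag{S.14}$$

The Gaussian tail bound gives the same for $L^*_\ell$, conditionally on data in the event of Lemma 1. Both bounds persist when a set of subjects is omitted from the sums. This set must be fixed for $L_\ell$, and may depend on the data for $L_\ell^*$.

Now suppose $\mu=O(1)$. Fix $\pi_0<1$ such that $\operatorname{Leb}\{\pi_n\le\pi_0\}\ge c$ for large $n$. Such a number exists because $1-\pi_n\ge c$. Define $\omega_\ell$ and $\lambda_n$ by

$$\omega_\ell=\max\Big\{1-\pi_0,\ \sup_{\mathcal C_\ell}(1-\pi_n)\Big\},\qquad \sum_{\ell=1}^Jn^{-\lambda_n/\omega_\ell}=1 .$$

Then $a(1-\pi_0)-o(1)\le\lambda_n\le a+o(1)$.

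**Lemma 4.** *Both $\|F\|_\infty^2$ and $\|F^*\|_\infty^2$ are at least $\{2\lambda_n-o_p(1)\}\log n$. For some $\eta>0$, the suprema of $F^2$, $F^{*2}$ and $T_n^2$ over dirty cells are at most $(2\lambda_n-\eta)\log n$ w.h.p.*

*Proof.* Order the weights as $\omega_{(1)}\ge\dots\ge\omega_{(J)}$. Since $\sum_{M\le J}1/M\le1+\log J$, some $M$ satisfies $M\ge n^{\lambda_n/\omega}/(1+\log J)$ with $\omega=\omega_{(M)}$.

At least $cM$ cells contain a point where $1-\pi_n\ge\omega$. For $\omega>1-\pi_0$ this follows from the definition of the weights. For $\omega=1-\pi_0$ it follows from the choice of $\pi_0$. Keep $cM/\log n$ of these points, at least $\log n$ cells apart. Then (S.3), (F3) and Lemma 3 give the first claim.

Omitting subject $i$ changes $L_\ell$ by $O(\tau)$ and makes it independent of the event $\{i\in I_\ell\}$. By (S.6) and (S.14),

$$\sum_\ell\mathbb P\{\mathcal C_\ell\text{ dirty},\ L_\ell^2>2(\lambda_n-\eta)\log n\}\le CRv\sum_\ell n^{-(\lambda_n-\eta)/\omega_\ell+o(1)}\le v\,n^{\eta/(1-\pi_0)+o(1)} .$$

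This tends to zero for small $\eta$. Conditioning on the data gives the same conclusion for $L^*_\ell$. Apply (S.13) and Lemma 2(3). ∎

**Proof of Theorem 1.** By Lemmas 2 and 4, the suprema of $|F|$, $|F^*|$ and $|T_n|$ are attained on clean cells w.h.p. Lemma 2 then gives the first relation in (S.12), and the second with "$\ge$". Lemma 3 completes the proof. ∎

**Proof of Theorem 2.** Passing to a subsequence cannot increase $\underline\pi$, so we may assume $\mu\to t\in[0,\infty]$.

If $t=\infty$, then $\underline\pi=1$ and hence $a<r/2-1$. For small $\delta$ we have $JRv\to0$. All cells are then clean w.h.p., and the band is exact.

Let $t<\infty$. After the proof of Theorem 1, it suffices to show that, for some $\eta>0$,

$$\sup_{\text{dirty cells}}\zeta_n^2\le(2\lambda_n-\eta)\log n\quad\text{w.h.p.}\tag{S.15}$$

By (S.4) and (S.6), this inequality fails with probability at most

$$CJRv\,n^{-\lambda_n+\eta+o(1)}\le v\,n^{a\pi_0+\eta+o(1)}.\tag{S.16}$$

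If $t=0$, choose $\pi_0\in(0,\delta/a)$. Since $v\le n^{-\delta}$, the bound tends to zero for small $\eta$.

If $0<t<\infty$, then $k\asymp n$ and $v\asymp n^{1-r/2+r\delta}$. Choose $\underline\pi<\pi_0<\min(1,\pi^*)$. When $\pi_0<(r-2)/(2a)$, (S.16) again tends to zero for small $\delta$ and $\eta$.

Otherwise $\pi_0<(r-2)/r$ and $\pi_0<(r-1)/a$. For extreme cells, the union bound in (S.16) gives $n^{1-r+r\delta+a\pi_0+\eta+o(1)}$, which tends to zero for small $\delta$ and $\eta$.

For the other dirty cells, let $A_\ell=\sum_{i\in I_\ell}g_i^2$. Let $\tilde L_\ell$ be $L_\ell^*$ with the subjects in $I_\ell$ omitted. We have $\max_ig_i^2\le2\log n$ w.h.p. Lemma 2(2), Cauchy–Schwarz and (S.13) give, uniformly,

$$\sup_{\mathcal C_\ell}\zeta_n^2\le A_\ell+\tilde L_\ell^2+o_p(\log n).$$

Given the data, $A_\ell$ and $\tilde L_\ell$ are independent. If $|I_\ell|=j\le j_0$, then $A_\ell$ is chi-square with $j$ degrees of freedom. So $\mathbb E[e^{A_\ell/2}1\{A_\ell\le2j\log n\}]=n^{o(1)}$. Conditionally on the data, (S.14) yields

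$$\begin{aligned}&\mathbb P\{A_\ell+\tilde L_\ell^2>2(\lambda_n-\eta)\log n,\ A_\ell\le2j\log n\}\\&\qquad\le n^{-(\lambda_n-\eta)/\omega_\ell+o(1)}\,\mathbb E\big[e^{A_\ell/(2\omega_\ell)}1\{A_\ell\le2j\log n\}\big]\\&\qquad\le n^{-(\lambda_n-\eta)/\omega_\ell+j\pi_0/(1-\pi_0)+o(1)} .\end{aligned}$$

Multiply by $\mathbb P(|I_\ell|=j)\le(CRv)^j$, and sum over $\ell$ and $j$. The total is at most

$$n^{\eta/(1-\pi_0)+o(1)}\sum_{j=1}^{j_0}n^{j\{1/(1-\pi_0)-r/2+r\delta\}} .$$

Since $1/(1-\pi_0)<r/2$, this tends to zero for small $\delta$ and $\eta$. This proves (S.15). ∎

### S.4 Proofs of Theorems 3 and 4 and Corollary 1

**Lemma 5.** *Under (A2), $\liminf_n\operatorname{Leb}\{x:K(x,x)\ge(\gamma_p-\eta)J\}>0$ for every $\eta>0$. If $f\equiv1$, then $K(x,x)\le\{\gamma_p+o(1)\}J$ uniformly over points at least $\log n$ cells from the endpoints.*

*Proof.* Take $\phi$ as in the definition of $\gamma_p$, with $\int\phi^2=1$ and $\phi^2\ge\gamma_p-\eta$ on a short interval $E$. Put $\phi_j(x)=\phi(Jx-j)$. The function $\sum_j\phi^2(\cdot-j)$ is continuous and periodic with mean one. So $\sum_j\int_0^1\phi_j^2f\to1$ by the Riemann–Lebesgue lemma.

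By Markov's inequality, at least $cJ$ indices with $(j+E)/J\subset[0,1]$ have $\int\phi_j^2f\le(1+\eta)/J$. On the corresponding intervals,

$$K(x,x)\ge\frac{\phi_j^2(x)}{\int\phi_j^2f}\ge\frac{\gamma_p-\eta}{1+\eta}\,J.$$

As $\eta$ is arbitrary, the first claim follows.

For the second, delete from $K(x,\cdot)$ the boundary B-splines, whose coefficients are $o(J)$. The result $\phi$ has simple knots, $\phi(x)=K(x,x)$ and $\int\phi^2=\{1+o(1)\}K(x,x)$. Now use $\phi^2(x)\le\gamma_pJ\int\phi^2$. ∎

**Proof of Theorem 3.** Assumptions (A2)–(A4) hold for every $r\in(2,\nu)$.

*Part 1.* In this model,

$$\pi_n(x)=\frac{\rho_n}{\rho_n+(1+\sigma^2)K(x,x)/N},\qquad \rho_n=1-\frac1N.$$

Lemma 5 gives the value of $\underline\pi$. Apply Theorem 2 with $r$ close to $\nu$.

*Part 3.* Here $\mu\ge J$. W.h.p. the intercepts contribute at most $Cn^{-1/2}\log^{3/2}n\le\tau/2$ to every $Z_{il}$. By Rosenthal's inequality, the contribution of the errors has $r$-th moment at most $C(n\mu)^{-r/2}$. The probability that it exceeds $\tau/2$ for some $(i,l)$ is at most $CJ\mu^{-r/2}v\to0$. So all cells are clean w.h.p.

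*Part 2.* Here $t>0$, so $k\asymp n$. Write $\mathcal G_n$ as the sum of independent $\mathbf\Sigma_1$ and $\mathbf\Sigma_2$ components. The first is a bounded function times one normal variable. On a cell, the square of the second is at most $\sup_{\mathcal C_\ell}(1-\pi_n)$ times a chi-square variable with $p$ degrees of freedom. Apply Lemma 5 to the interior cells, and note that there are only $O(\log n)$ other cells. This gives

$$\|\mathcal G_n\|_\infty^2\le\{2a(1-\underline\pi)+o_p(1)\}\log n .$$

By Theorem 1, the same bound holds for $T_n$. It therefore suffices to find $\lambda>a(1-\underline\pi)$ with $\|\zeta_n\|_\infty^2\ge2\lambda\log n$ w.h.p. Markov's inequality then gives $\hat Q_{1-\alpha}^2\ge2\lambda\log n$ w.h.p.

In each case below we *mark* an observation if $\sigma\epsilon_{ij}$ lies in a specified interval above $c\sqrt n$, and $X_{ij}$ lies in a specified set of measure at least $c$. The set is $[0,1]$ unless stated otherwise. A marked observation is *isolated* if its cell becomes clean when $\epsilon_{ij}$ is set to zero, and no other marked observation lies within $R$ cells.

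Condition on $(X_{ij},\epsilon_{ij})$ for a marked observation. The bound behind (S.6) still applies to the modified data. So isolation fails with probability $O(Rv+Rn^{1-\nu/2})=o(1)$. Hence, in any fixed group of observations whose expected number of marks diverges, the number of isolated marks is $1+o_p(1)$ times that expectation.

For an isolated mark, write $X=X_{ij}\in\mathcal C_\ell$ and $\theta=\sqrt k\,\sigma\epsilon_{ij}/(nN)$. For $|l-\ell|\le3R$,

$$Z_{il}=J\theta B_l(X)+O(\tau),\qquad Z''_{i'l}=0\ \text{ for }i'\ne i.\tag{S.17}$$

In particular $y(X)=\{\theta\hat K(X,X)+O(\tau)\}e_i$. Since $\underline\pi>\pi^*(a,\nu)$, one of the following three cases applies. In each, $\eta>0$ is small.

*Case (a): $a\le\nu/2$ and $\underline\pi>(\nu-2)/(2a)$.* Use the interval $[n^{1/2+\eta},2n^{1/2+\eta}]$. There are $n^{a+1-\nu/2-\nu\eta+o_p(1)}$ isolated marks. The expected number of marks per subject tends to zero, so all but a vanishing fraction belong to distinct subjects.

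Their cells are not extreme, and $y_i(X)\asymp n^\eta$. By Lemma 2(2), $\hat w(X)/\|\hat w(X)\|=e_i+o(1)$. By (F3), and since $\eta$ is arbitrary, every $\lambda<a+1-\nu/2$ works. This limit exceeds $a(1-\underline\pi)$.

*Case (b): $a>\nu/2$ and $\underline\pi>(\nu-2)/\nu$.* Put $\beta=\{(1-\underline\pi)(a-\nu/2)\}^{1/2}$. Use the interval $[A\sqrt n,(A+\eta)\sqrt n]$ and the set $\{x:|K(x,x)/J-\gamma_p|\le\eta\}$, whose measure is bounded below by Lemma 5. At an isolated mark the cell is not extreme, and

$$\frac{y_i(X)}{s(X)}=\frac{A\gamma_p/t}{\{1+(1+\sigma^2)\gamma_p/t\}^{1/2}}+O(\eta)+o(1).$$

Choose $A$ so that the leading term is $1/\beta$. Let $F^*_{-i}$ be $F^*$ with subject $i$ omitted. By Lemma 2(2), w.h.p. at all isolated marks,

$$\zeta_n(X)\ge\frac{g_i+\beta F^*_{-i}(X)}{\sqrt{1+\beta^2}}-C\eta\sqrt{\log n}.\tag{S.18}$$

Let $E_i$ be the event that $F^*_{-i}\ge(\beta-C\eta)\sqrt{2\log n}$ at some isolated mark of subject $i$. Subject 1 has $n^{a-\nu/2+o_p(1)}$ isolated marks. So $\mathbb P(E_1)\to1$ by (S.3), (S.8) and (F3).

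Let $i^*$ maximize $g_i$. For fixed $L$, choose $z_n$ with $\mathbb P(g_1>z_n)=L/n$. The event $E_i$ is independent of $g_i$, and the subjects are exchangeable. Therefore

$$\mathbb P(E_{i^*}^c)\le\mathbb P(\max_ig_i\le z_n)+\sum_i\mathbb P(g_i>z_n)\mathbb P(E_i^c)\le e^{-L}+L\,\mathbb P(E_1^c).$$

Letting $n\to\infty$ and then $L\to\infty$ shows that $E_{i^*}$ holds w.h.p. Also $g_{i^*}=\{1+o_p(1)\}\sqrt{2\log n}$. By (S.18), every $\lambda<1+\beta^2$ works. Finally,

$$1+\beta^2-a(1-\underline\pi)=1-(1-\underline\pi)\nu/2>0 .$$

*Case (c): $\underline\pi>(\nu-1)/a$.* Use the interval $[n^{1+\eta},2n^{1+\eta}]$. Require $X\in[z_0-c_0/J,z_0)$ for some knot $z_0\in[1/4,3/4]$, with $c_0$ small. There are $n^{a+1-\nu-\nu\eta+o_p(1)}$ isolated marks. Fix one and put $\psi=\hat K(X,\cdot)/J$.

We first find a zero of $\psi$ in a cell on which $\psi$ is not small. Let $\langle\phi,\phi'\rangle_n=(n\mu)^{-1}\sum_{i,j}(\phi\phi')(X_{ij})$. On splines, its norm is equivalent to the Euclidean norm of the coefficients, and $\langle\psi,\phi\rangle_n=\phi(X)$.

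Since $\psi(X)\ge c$ and $\psi$ is $CJ$-Lipschitz, $\psi\ge c/2$ on $[z_0,z_0+c_0/J]$. The B-spline $B_l$ supported on $[z_0,z_0+p/J]$ vanishes at $X$, so

$$0=\langle\psi,B_l\rangle_n=J\int\psi B_l+o(1).$$

Hence $\psi(z_1)\le-c$ at some $z_1$ in that support. So $\psi(x)=0$ for some $x\in(z_0,z_1)$. Let $\mathcal C$ be a cell containing $x$.

Write $\psi=\psi_-+\psi_0+\psi_+$, using the B-splines to the left of $\mathcal C$, those active on it, and those to its right. Then $0=\psi_+(X)=\langle\psi_0+\psi_+,\psi_+\rangle_n$. By (F1), $\|\psi_+\|_n\le\|\psi_0\|_n\le C\sup_{\mathcal C}|\psi|$. It follows that

$$c\le|\psi(z_1)|\le C\sup_{\mathcal C}|\psi| .$$

Put $h=\psi\,\hat K(x,\cdot)/J$. On $\mathcal C$, both factors are polynomials of bounded degree with sup-norm at least $c$. Hence $J\int h^2\ge c$. By the reproducing property, $J\int h=\psi(x)+o(1)=o(1)$.

By (S.17), $D=\theta\hat K(\cdot,X)+O(\sqrt{\log n})$ within $3R/2$ cells of $X$. Also $\|w(x)\|=O(1)$, because $\hat K(x,X)=0$. By (S.10),

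$$\hat w(x)=-\frac{\theta J^2\sqrt k}{nN}H[h]+O(1),\qquad \frac{\theta J^2\sqrt k}{nN}\asymp n^\eta .$$

The coefficients of $h$ in the basis $\{h_b\}$ decay geometrically away from $X$. Lemma 1(4) and (S.7) therefore give $\|H[h]\|\ge c$. They also give $\langle H[h],H[h']\rangle=o(1)$ when $h'$ comes from another isolated mark. The resulting unit vectors $\hat w(x)/\|\hat w(x)\|$ thus have pairwise inner products $o(1)$. By (F3), every $\lambda<a+1-\nu$ works, and this limit exceeds $a(1-\underline\pi)$. ∎

**Proof of Theorem 4.** We use random narrow peaks, in the spirit of the counterexamples to the central limit theorem in $C[0,1]$ (Hahn, 1977). Choose $b\in(r-2,2a)$ and $d\in(\max\{1,r-b\},2)$. Take $f\equiv1$, $\sigma\equiv1$, uniformly distributed errors, and

$$\chi_i(x)=\xi_i+S_iA_i\,(1-A_i^b|x-W_i|)_+ .$$

Here $\xi_i$ is standard normal, $S_i$ is a symmetric sign, $W_i$ is uniform on $[0,1]$, and $\mathbb P(A_i>z)=z^{-d}$ for $z\ge1$. All are independent.

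At each $x$, the peak has $r$-th absolute moment at most $2\mathbb EA_i^{r-b}<\infty$. Also $G(x,x)\ge1$, and

$$\mathbb E|\chi_i(x)-\chi_i(x')|^2\le4\,\mathbb E\big[A_i^{2-b}\min(1,A_i^b|x-x'|)^2\big]\le4|x-x'|^{(r-2)/b}\,\mathbb EA_i^{r-b}.$$

So (A2)–(A4) hold and $G$ is Hölder continuous.

By Lemma 1(1), $|Z_{il}|\le Cn^{-1/2}(1+\|\chi_i\|_\infty)\log n$. Moreover $\max_i\|\chi_i\|_\infty=O_p(n^{1/d})$. For $\delta<1-1/d$, w.h.p. no cell is extreme. Since $\pi_n\to1$ uniformly, (S.14) holds with any fixed $\omega>0$. Then (S.13) and Lemma 2(3) give $\|T_n\|_\infty=o_p(\sqrt{\log n})$.

Choose $\eta>0$ with $d(1/2+\eta)<1$ and $b(1/2+\eta)<a$. Mark the subjects with $A_i\in[n^{1/2+\eta},2n^{1/2+\eta}]$. W.h.p. there are at least $n^c$ of them.

Given $\chi_i$ for a marked subject, (S.1) shows that $\sum_l\kappa_l(W_i)Z_{il}$ has mean

$$n^{-1/2}\big[\xi_i+S_iA_i\{1+O(A_i^b/J)\}\big]$$

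and variance at most $C(1+\|\chi_i\|_\infty^2)/(n\mu)$. So it exceeds $n^\eta/2$ in absolute value with probability $1-o(1)$. By (S.6), with probability $1-o(1)$ no other subject belongs to $I_\ell$ for the cell containing $W_i$.

Both properties therefore hold for a fraction $1-o_p(1)$ of the marked subjects. Replacing $\kappa$ by $\hat\kappa$ changes the sum by $O(\tau n^\eta\log n)$. For these subjects, Lemma 2(2) gives $\hat w(W_i)/\|\hat w(W_i)\|=\pm e_i+o(1)$. By (F3), $\|\zeta_n\|_\infty\ge c\sqrt{\log n}$ w.h.p., and the same follows for $\hat Q_{1-\alpha}$. ∎

**Proof of Corollary 1.** Cases 1 and 3 follow from Theorem 2. In case 2, (S.1) and (S.2) give $\pi_n(x)\le\{1+K(x,x)/N\}^{-1}+o(1)$. Lemma 5 then yields $\underline\pi\le t/(t+\gamma_p)$, and Theorem 2 applies.

If $t/(t+\gamma_p)>\pi^*(a,r)$ with $t$ finite, use Example 1 with $\sigma$ small and $\nu$ slightly above $r$. By continuity, $\underline\pi>\pi^*(a,\nu)$, so Theorem 3(2) applies. The converse in case 3 is Theorem 4. ∎
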